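# Self-organizing Multiagent Target Enclosing at the Exact Limits of Acceleration, Orbit Capacity and Sensing Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $n\ge2$ identical constant-speed pursuers with bounded lateral acceleration can settle on a circle around a target while keeping a prescribed clearance, smaller than the diameter of the circle. The target is stationary or moves at a constant velocity, more slowly than the pursuers. The pursuers run one deterministic law without labels, compass or communication. They have exact relative measurements, memory, and timers started together. We prove that the task is solvable from all sufficiently separated initial states if and only if three conditions hold: one pursuer can fly the orbit, $n$ pursuers fit on it, and the sensing range exceeds the clearance. Under these conditions, one explicit law, independent of $n$, encloses the target in finite time without collision from every initial state with distinct positions. If the initial distances exceed an explicit bound, it also keeps the clearance at all times and needs only a binary proximity signal about the other pursuers.

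## I. Introduction

In surveillance and escort missions, several vehicles often have to circle one object at a common distance. This is difficult for fixed-wing aircraft, which cannot stop to give way and cannot turn arbitrarily fast.

Early multiagent designs used cyclic pursuit [2], [3]. At constant speed, spacing along an orbit can be regulated by sending a vehicle around a longer lap. This idea is due to García de Marina et al. [4] and was extended in [5], in both cases over a communication graph. Safe distances have been guaranteed for vehicles that can vary their speed [6]–[8]. For constant speeds, the roundabout policy of [9] is provably safe, while its liveness for large teams is verified probabilistically. Bautista and García de Marina [10] obtain safety and a bounded path error for constant-speed vehicles that start on or near the path and satisfy a geometric assumption while overtaking.

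The closest work is that of Ranjan, Sinha and Cao [1], who dispense with a prescribed formation. Their main theorem states that a sliding-mode law brings constant-speed pursuers asymptotically to a circle around a stationary target, with no two ever at the same point. Their analysis has all pursuers start on the same side of the orbit and revolve in the same sense, and it does not enforce the acceleration bound. Their law also guarantees no positive clearance (Remark 1).

We keep the vehicle model of [1] and ask exactly which resources safe enclosing requires. To our knowledge, no such characterization was available. The contributions are as follows.

1. We give necessary and sufficient conditions on the acceleration bound, the team size and the sensing range (Theorems 1 and 2). They cover a slower constant-velocity target. Moving targets were left open in [1].
2. Under these conditions, we prove collision-free enclosing in finite time from every state with distinct positions. Headings are arbitrary, pursuers may start on both sides of the orbit, and the acceleration bound always holds.
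3. For initial distances above an explicit bound independent of $n$, we keep the clearance at all times using one bit of neighbor sensing. For a stationary target and a short sensing range, this bound is optimal up to a constant factor (Proposition 1).

Unlike the law of [1], ours uses memory and timers, and its transient is long (Remark 3).

## II. Problem Formulation

### A. Kinematics in the Target Frame

Identify the plane with $\mathbb C$, with imaginary unit $\iota$. Pursuers $P_1,\dots,P_n$ have speed $v$, and the target moves along the real axis at constant speed $v_T\in[0,v)$. The position $z_i=r_ie^{\iota\theta_i}$ of $P_i$ relative to the target obeys

$$\dot z_i=ve^{\iota\chi_i}-v_T,\qquad \dot\chi_i=a_i/v,\qquad |a_i|\le a_{\max}.$$

Write $r_{ij}=|z_i-z_j|$. On the *course* $\gamma=\arg\dot z_i$, the relative speed is

$$V(\gamma)=W(\gamma)-v_T\cos\gamma,\qquad W(\gamma)=\sqrt{v^2-v_T^2\sin^2\gamma}.$$

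The function $V$ is even. Since $V'=v_TV\sin\gamma/W$, it is nondecreasing on $[0,\pi]$, where it goes from $v-v_T$ to $v+v_T$. Put

$$\rho=\frac{(v+v_T)^2}{a_{\max}},\qquad \mu=\frac{v+v_T}{v-v_T}.$$

**Lemma 1.** *A $C^1$, piecewise smooth path in the target frame with curvature $|\kappa|\le1/\rho$ is flown by the input*

$$a_i=\kappa\,vV^2/W,\tag{1}$$

*and this input satisfies $|a_i|\le a_{\max}$.*

*Proof.* The acceleration normal to the path is $a_i\cos(\chi_i-\gamma)=\kappa V^2$, and $v\cos(\chi_i-\gamma)=W$. This gives (1). From $v|\cos\gamma|\le W\le v$ we get $V\le W(1+v_T/v)$, and so $vV^2/W\le(v+v_T)^2$. ∎

It therefore suffices to prescribe paths in the target frame.

### B. Sense of Revolution and Phase

All circles in the design are flown counterclockwise. *Lane $r$* is the circle of radius $r$ about the target, and to *hold* is to stay on one's lane. Define

$$\Lambda=\int_0^{2\pi}\frac{d\gamma}{V(\gamma)},\qquad \Phi(\theta)=\frac1\Lambda\int_0^\theta\frac{du}{V(u+\pi/2)}.$$

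The *phase* of $P_i$ is $\Phi(\theta_i)$ modulo 1. Let $\nu=\gamma-\pi/2$. On any circle $z=c+re^{\iota\nu}$,

$$\frac{d}{dt}\Phi(\nu)=\frac1{\Lambda r}.\tag{2}$$

Thus a lap takes time $\Lambda r$, and pursuers holding the same lane keep their phase differences.

We have $1/(2\pi\mu)\le\Phi'\le\mu/(2\pi)$. Hence, if $\Phi(\theta)$ and $\Phi(\theta')$ are at distance $g$ in $\mathbb R/\mathbb Z$, then

$$4g/\mu\le|e^{\iota\theta}-e^{\iota\theta'}|\le2\pi\mu g.\tag{3}$$

For $0<x<2r$, define

$$h(r,x)=\frac1\Lambda\int_{-\alpha}^{\alpha}\frac{d\gamma}{V(\gamma)},\qquad \alpha=\arcsin\frac x{2r}.$$

This is an increasing function of $x/r$. The bounds on $\Phi'$ give, for $0<y<x$,

$$h(r,x)\le\frac{\mu x}{4r},\qquad h(r,x)-h(r,y)\ge\frac{x-y}{2\pi\mu r}.\tag{4}$$

A *group* is a set of pursuers at distinct points of one lane. Its *gaps* are the phase differences between consecutive members, and they sum to 1. A group on lane $r$ is *$x$-spaced* if all its gaps are at least $h(r,x)$.

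**Lemma 2.** *Let $P_i$ and $P_j$ hold lane $r$, with $P_j$ leading by phase $g\in(0,1)$. The least angle by which $P_j$ leads during a lap is smaller than, equal to, or larger than $2\alpha$ according as $g$ is smaller than, equal to, or larger than $h(r,x)$. In particular, the members of a holding $x$-spaced group stay at least $x$ apart.*

*Proof.* The function $1/V$ is even and nonincreasing on $[0,\pi]$. So every arc of angle $2\alpha$ has phase length at most $h(r,x)$, with equality for the arc on which the course runs from $-\alpha$ to $\alpha$. The pursuer $P_i$ passes the start of that arc in every lap, which proves the first claim. For the second, apply the first to both leads, $g$ and $1-g$. ∎

### C. Control Objectives

A law is *admissible* if it is deterministic, causal and the same for all pursuers, respects $|a_i|\le a_{\max}$, and yields unique trajectories. It may use the problem's constants, the elapsed time, and the history of the following measurements in the pursuer's body frame:

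- the relative position and velocity of the target;
- the relative positions and velocities of the unlabeled pursuers within distance $r_s>0$.

**Problem.** *Given $n\ge2$, an orbit radius $r_d$ and a clearance $d\in(0,2r_d)$, find an admissible law and a finite $D$ such that, whenever all $r_{ij}(0)\ge D$,*

$$\lim_{t\to\infty}r_i(t)=r_d\quad\text{and}\quad\inf_{t\ge0}r_{ij}(t)>d\qquad\text{for all }i\ne j.\tag{5}$$

**Remark 1.** The law of [1] does not solve this problem for any $d>0$. Its repulsion is triggered only by a neighbor at strictly smaller range. Two pursuers whose states differ by a rotation through $\psi$ about the target therefore ignore each other. Their distance starts at $2r_1(0)\sin(\psi/2)$ and, if they reach the orbit, tends to $2r_d\sin(\psi/2)$. The first can be arbitrarily large while the second is arbitrarily small.

## III. Self-organizing Guidance Law with Guaranteed Clearance

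We first identify the obstructions to (5). We then design maneuvers that work whenever these obstructions are absent, and assemble them into a law.

### A. Analysis of the Fundamental Limits

Consider the conditions

$$\text{(C1)}\ \ a_{\max}\ge\frac{(v+v_T)^2}{r_d},\qquad\text{(C2)}\ \ n\,h(r_d,d)<1,\qquad\text{(C3)}\ \ r_s>d.$$

Condition (C1) says that $r_d\ge\rho$. It is a single-vehicle feasibility condition of the kind studied in [11]. For a stationary target, (C2) reads $2r_d\sin(\pi/n)>d$.

**Theorem 1 (Necessity).** *If the Problem has a solution, then (C1)–(C3) hold.*

*Proof.* Take a motion satisfying (5). By the Arzelà–Ascoli theorem, its shifts along some sequence of times tending to infinity converge in $C^1_{\rm loc}$. In the limit, the pursuers move on the circle of radius $r_d$ with speed $V>0$, their velocities are $a_{\max}$-Lipschitz, and their distances exceed $d$. Each takes every course, with normal acceleration $V^2/r_d$. This gives (C1).

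The limiting pursuers revolve in the same sense, since otherwise two would meet. After a reflection in the real axis, we may assume this sense is counterclockwise. Some gap is at most $1/n$, and by Lemma 2 every gap exceeds $h(r_d,d)$. This gives (C2).

Suppose $r_s\le d$. In a motion satisfying (5), no pursuer ever senses another, so each flies as it would alone. Choose infinitely many initial states with positions pairwise at least $D$ apart. Any two of them belong to an allowed $n$-tuple. Their solo trajectories therefore all approach the orbit while staying pairwise more than $d$ apart. This is impossible, because a bounded neighborhood of the orbit contains only boundedly many such points. ∎

The initial spacing cannot in general be of the order of $d$.

**Proposition 1.** *If $v_T=0$ and $r_s^2\le\rho d/2$, every solution of the Problem has $D>\rho/2$.*

*Proof.* By (C3), $r_s<\rho/2$. Suppose $D\le\rho/2$. Start $P_1$ at range $100\rho$ heading radially outward, and $P_2$ at range $100.5\rho$ heading radially inward. Place the others far away.

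On $[0,\rho/(2v)]$, the two headings change by at most $1/2$ and the two polar angles by at most $0.01$. In the solo flights, $r_2-r_1$ thus decreases at a rate of at least $1.6v$ and vanishes at some $t^*$ in this interval. An admissible law commutes with rotations about a stationary target. So we may rotate the initial state of $P_2$ until the solo flights meet at $t^*$. The initial distance is still at least $\rho/2$.

The joint flight agrees with the solo flights until the first time $t_1$ at which $r_{12}=r_s$, and $t^*-t_1\le r_s/(1.6v)$. By time $t^*$, each pursuer deviates from its solo flight by at most $a_{\max}(t^*-t_1)^2$. Hence $r_{12}(t^*)\le r_s^2/\rho<d$, contradicting (5). ∎

### B. Design of the Elementary Maneuvers

Assume (C1)–(C3) from now on. Let $N\ge n$ be the largest integer with $Nh(r_d,d)<1$. Choose $s>d$ so close to $d$ that, with $\varepsilon=(s-d)/(50\mu^2)$,

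$$s\le\min\{r_s,\,5d/4\},\qquad s<2r_d,\qquad N\big(h(r_d,s)+\varepsilon/r_d\big)\le1.\tag{6}$$

Set

$$s_0=s-7\mu\varepsilon,\qquad w=s-\varepsilon,\qquad d^*=(s+d)/2.$$

Then $d<d^*\le s-25\mu\varepsilon<w<s$. The *proximity bit* of $P_i$ is on when some $P_j$ has $r_{ij}<s$ and $\sin(\theta_j-\theta_i)>0$. Every lane used below has radius at least $\rho$ and greater than $s/2$.

**Transfer from lane $r$ to lane $r'$.** This maneuver is modeled on the Hohmann transfer of orbital mechanics. The pursuer follows lane $r$ through an angle $\xi\in[0,\pi]$. It then flies the half circle of radius $\bar r=(r+r')/2$ tangent to both lanes, and follows lane $r'$ through the angle $\pi-\xi$.

As $\xi$ grows, the phase length of the first arc increases from zero and that of the last decreases to zero. We use the unique $\xi$ at which they have a common value $\lambda$. By (2), the duration is

$$\Lambda\big(r\lambda+\bar r(1-2\lambda)+r'\lambda\big)=\Lambda\bar r,$$

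whatever the starting point. The pursuer ends at its initial polar angle. Simultaneous transfers therefore preserve all gaps exactly, even when the target moves.

**Loop on lane $r$.** The pursuer flies once around the circle of radius $r+\varepsilon$ that encloses the lane and touches it at the current position. This takes time $\Lambda(r+\varepsilon)$ and loses phase $\varepsilon/r$ relative to holding. It is a discrete form of the longer lap of [4].

**Lemma 3.** *Suppose that, starting together, the members of a group on lane $r$ either (i) all transfer to a lane $r'$ with $0<|r-r'|\le\varepsilon$, or (ii) each loop or hold. Then no two meet before the maneuver ends. If the group is initially $s_0$-spaced, their distances are at least $d^*$ throughout.*

*Proof.* In case (i), two members cannot meet at range $r$ or $r'$, because they start and finish at distinct points. The half circles are rotated copies of one another, and the range is strictly monotone along each. Two members meeting at an intermediate range would thus use the same half circle. That half circle determines $\lambda$ and hence the starting point, a contradiction.

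In case (ii), a looping member is strictly outside the lane until it finishes, so it does not meet a holding one. For two looping members,

$$z_j-z_i=(r+\varepsilon)(e^{\iota\nu_j}-e^{\iota\nu_i})-\varepsilon(e^{\iota\nu_j(0)}-e^{\iota\nu_i(0)}).$$

By (2), the distance $g>0$ between $\Phi(\nu_i)$ and $\Phi(\nu_j)$ is constant. By (3), $r_{ij}\ge(4r/\mu-2\pi\mu\varepsilon)g>0$.

For the last claim, compare each member with a copy of itself that holds. In both cases $|z-re^{\iota\nu}|\le2\varepsilon$. By (2), the member and its copy reach each value of $\nu$ at times differing by at most $\varepsilon\Lambda$. They therefore stay within $2\varepsilon+(v+v_T)\varepsilon\Lambda\le9\mu\varepsilon$ of each other. The copies stay $s_0$ apart by Lemma 2, and $s_0-18\mu\varepsilon\ge d^*$. ∎

**Spreading on lane $r\ge r_d$.** In one round, each member first holds for a lap. During the next $\Lambda(r+\varepsilon)$ time units it loops if its bit was on at some moment of that lap, and holds otherwise. Spreading consists of $N^2X$ rounds, where $X=\lceil\mu s/(4\varepsilon)\rceil$.

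**Lemma 4.** *Let a group spread on lane $r\ge r_d$, while all other pursuers have ranges differing from $r$ by at least $s$. Then no two members meet, and the group ends $s$-spaced. If it starts $s_0$-spaced, its distances are at least $d^*$ throughout.*

*Proof.* Number the $m\le N$ members cyclically, and let $g_i$ be the gap from member $i$ to its leader $i+1$. Put $h=h(r,s)$. Let $b_i=1$ if member $i$ loops in a given round, and $b_i=0$ otherwise. By Lemma 2, $b_i=1$ exactly when $g_i<h$. The round replaces $g_i$ by $g_i+(b_i-b_{i+1})\varepsilon/r$.

A gap decreases only if it is at least $h$. By (4), it is then still at least $h-\varepsilon/r\ge h(r,s_0)$. So gaps stay positive and $s_0$-spacing is preserved. Lemma 3 now gives both safety claims.

For termination we use a standard chip-firing argument [12]. The integers $e_i=\lceil(h-g_i)r/\varepsilon\rceil$ are at most $X$, by (4). We have $b_i=1$ exactly when $e_i\ge1$, and a round replaces $e_i$ by $e_i-b_i+b_{i+1}$. Their sum is conserved, and by (6),

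$$\sum_ie_i<(mh-1)r/\varepsilon+m\le0.$$

A member that has looped has $e_i\ge0$ from then on. Hence some member never loops.

Let $f_i$ be the total number of loops of member $i$. If $f_i>0$, the final value of $e_i$ is nonnegative, so $f_i\le X+f_{i+1}$. Going backward from a member that never loops gives $f_i\le(N-1)X$ for all $i$. There are thus fewer than $N^2X$ loops, and some round has none. In that round the group is $s$-spaced, and later rounds change nothing. ∎

**Ascent and descent.** To move from lane $r$ to lane $r'$, a group makes $\lceil|r-r'|/\varepsilon\rceil$ equal transfers. An *ascent* ($r'>r$) consists of these transfers alone. A *descent* ($r>r'\ge r_d$) also includes a spreading at the start and after every transfer.

An ascent preserves $s$-spacing, since $h$ decreases in $r$. An inward transfer by $\delta\le\varepsilon$ leaves an $s$-spaced group $s_0$-spaced, since

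$$h(r,s)=h(r-\delta,\ s-s\delta/r)\ge h(r-\delta,s_0).\tag{7}$$

Assume that the other pursuers stay away as Lemma 4 requires. Lemmas 3 and 4 then give the following.

> **(P)** No two members of a group meet during an ascent or a descent, and a descent ends $s$-spaced. If the group starts $s$-spaced, it ends $s$-spaced and its distances are at least $d^*$ throughout.

**Merging.** Two groups are joined far from the target, where there is ample room. Set

$$q=\frac{h(r_d+s,s)}{10},\qquad R=\frac{2\mu s}{q},\qquad S=\frac{\Lambda R(R+w)}{w}.$$

By (6) and (4), $q\le1/20$ and $R\ge80(r_d+s)$.

A group $A$ holds lane $R$, and a group $B$ starts on lane $R+w$. With time counted from the start of the maneuver, each member of $B$ watches its bit during $[0,4qS]$. It begins a transfer to lane $R$ at time $(1+2q)S$ if the bit stayed off, and at time $(1+7q)S$ otherwise. The maneuver ends at time $(1+7q)S+\Lambda(R+w/2)$.

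**Lemma 5.** *Suppose that the gaps of $A$ and of $B$ are at least $10q$, with $A$ possibly empty, and that all other pursuers have ranges at least $R+2s$. Then distances in $A\cup B$ stay at least $w$, and $A\cup B$ ends as an $s$-spaced group on lane $R$.*

*Proof.* Use the reduced phase $\Phi(\theta)-t/(\Lambda R)$. It is constant on lane $R$ and decreases at rate $1/S$ on lane $R+w$. By (3), two pursuers with ranges at least $R$ and phase distance at least $q$ are at least $4Rq/\mu>s$ apart.

During a transfer, $\Phi(\nu)-t/(\Lambda R)$ changes by at most $w/R$, by (2). Also $|\theta-\nu|\le\arcsin(w/(2R))\le w/R$. The reduced phase therefore stays within $2\mu s/R=q$ of its value at the start of the transfer.

Let $P_i\in B$ have initial reduced phase $y_i$. We claim that it begins its transfer at phase distance at least $2q$ from all of $A$.

- *The bit stayed off.* No member of $A$ has reduced phase in $(y_i-4q,y_i)$. Such a member would have overtaken $P_i$ at distance $w<s$ and turned the bit on. The transfer begins at $y_i-2q$, so the claim holds.
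- *The bit came on.* Only a member of $A$ can have caused this, and its reduced phase lies in $(y_i-5q,y_i+q)$. The transfer begins at $y_i-7q$, at a distance between $2q$ and $8q$ from that member. Every other member of $A$ is then at distance at least $10q-8q=2q$.

So $P_i$ is radially separated from $A$ by $w$ before its transfer begins, and separated in phase by at least $q$ afterward.

Members of $B$ keep their gaps until time $(1+2q)S$. From then on, the reduced phase of $P_i$ lies in $[y_i-8q,\,y_i-q]$ modulo 1, so their phase distances are at least $3q$. All final gaps are thus at least $q$, and $h(R,s)\le q/8$ by (4). ∎

### C. Development of the Guidance Law

It remains to bring the pursuers onto lanes and to schedule the maneuvers. Set

$$T_0=\frac{12\rho+8s}{v-v_T},\qquad D=\frac{24\,v\,(\rho+d)}{v-v_T}.\tag{8}$$

**Lemma 6 (Entry).** *There is an admissible law on $[0,T_0]$ under which pursuers with distinct initial positions never meet, and each ends holding a lane $4sk\ge\rho$ with $k$ a positive integer. If all $r_{ij}(0)\ge D$, then all distances exceed $s$, no pursuer reacts to another, and the resulting groups are $s$-spaced.*

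*Proof.* **Step 1: nominal routes.** The left-turn circles of radii $1.1\rho$ and $1.2\rho$ through the initial state share only the initial position. Take the smaller of those that miss the target, or the smaller of the two if the pursuer starts at the target. Let it have radius $\rho'$ and center $c$.

The pursuer follows this circle to its point nearest the target, taken to be the initial point if $c=0$. It then flies a half circle of radius $\rho'+\delta$, where $\delta\in[0,2s)$ makes $|c|+\rho'+2\delta$ a multiple of $4s$. This half circle ends tangentially on the lane of radius $|c|+\rho'+2\delta$, which the pursuer then holds.

The route reaches its lane within length $3.6\pi\rho+2\pi s$. Its arcs have radii at least $1.1\rho$, and it avoids the target at positive times. Even with a delay of $s/v$, the lane is reached before $T_0$.

**Step 2: three properties of the routes.**

(a) *For time-parametrized routes $\Gamma,\Gamma'$ on bounded intervals, the set $\{u-u':\Gamma(u)=\Gamma'(u')\}$ is finite.* Arcs of different circles meet in at most two points, each visited finitely often. Arcs of the same circle are flown in the same sense, so by (2) the difference $u-u'$ is constant modulo the lap time.

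(b) *Every sufficiently small delay can be produced within any given positive time.* Fix a smooth, nonzero bump function $\eta(\nu)\ge0$ supported on a short stretch of the current arc. Add $\lambda(\eta+\iota\eta')e^{\iota\nu}$ to $z(\nu)$. The radius of curvature changes by $\lambda(\eta+\eta'')$, so it stays above $\rho$ for small $\lambda>0$. The function $f=1/V=(W+v_T\cos\gamma)/(v^2-v_T^2)$ satisfies $f+f''=v^2/W^3$. Integrating by parts, the detour rejoins the route with delay

$$\lambda\int(\eta+\eta'')f\,d\nu=\lambda\int\eta\,\frac{v^2}{W^3}\,d\nu>0.$$

(c) *A given position and course admit only finitely many remaining routes.* At most two begin on a first circle, and at most one on a lane. For the half circles, note that the left-turn circles through the given state are nested. So at most one of them touches a given lane from inside at a point other than the current position. The radii are at most $1.2\rho+2s$, so only finitely many lanes can occur.

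**Step 3: resolution of conflicts.** Divide $[0,T_0]$ into $J=\lceil2NvT_0/s\rceil$ slots of equal length $\tau$. At the start of a slot, link two pursuers if their distance is at most $2v\tau\le s/N$. Call the connected components *clusters*. Members of different clusters cannot meet during the slot. A cluster has diameter less than $s\le r_s$, so each member sees all of it and can identify it. An unlinked pursuer follows its route.

Consider a cluster with several members and least distance $\ell>0$. Using (c), each member lists all possible remaining routes of all members. Describe each route by its initial position and course and the radii and angles of its arcs. Use axes centered at the target, aligned with the target's velocity if $v_T>0$ and with the route's own initial course if $v_T=0$. Rank the distinct descriptions lexicographically as $1,2,\dots$, in the spirit of the views of [13]. All members obtain the same ranking. Routes of different members tie only if $v_T=0$ and they are rotated copies about the target.

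Let $\zeta$ be the largest number among $\tau/2,\tau/4,\dots$ with the following two properties.

- For each listed route, of rank $k$, the delay $k\zeta$ is at most $s/(vJ)$ and is produced by a detour (b) within time $\ell/(4v)$.
- Listed routes of different ranks, so delayed, do not meet between time $\ell/(4v)$ and the end of the slot.

By (b) and (a), all sufficiently small $\zeta$ have these properties. Each member flies the detour belonging to its true route.

No two members can meet before time $\ell/(4v)$, because their relative speed is at most $2v$. After that time, members of different ranks do not meet, by the choice of $\zeta$. Members of equal rank differ by a nontrivial rotation about the target and avoid the target, so they do not meet either. Induction over the slots excludes all collisions. The total delay of each pursuer is at most $s/v$.

**Step 4: separated initial states.** If all $r_{ij}(0)\ge D$, then $d\ge4s/5$ gives, on $[0,T_0]$,

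$$r_{ij}\ge D-2vT_0\ge\frac{3.2\,sv}{v-v_T}>s.$$

So no links form. A gap below $h(r,s)$ on lane $r$ would correspond to a time headway below $\Lambda rh(r,s)\le\pi s/(2(v-v_T))$. The distance would then be below $\pi sv/(v-v_T)$, which is excluded. ∎

Let $G_k$ be the set of pursuers on lane $4sk$ at time $T_0$. Each pursuer knows its own $k$. Define the parking radii $p_k=\max\{4sk,\,R+2sk\}$, so that $p_1\ge R+2s$ and $p_{k+1}\ge p_k+2s$.

**Algorithm 1 (enclosing law).** Paths are flown using (1). A pursuer with no instruction holds.

1. Perform the entry of Lemma 6.
2. For the finitely many $k$ with $4sk<p_k$, in decreasing order, $G_k$ ascends to lane $p_k$.
3. For $k=1,2,\dots$, run the following *epoch*, with $A=G_1\cup\dots\cup G_{k-1}$ and $B=G_k$.
   - (i) $B$ descends to lane $r_d+s$ and then transfers to lane $r_d+w$.
   - (ii) All hold for time $\Lambda r_d(r_d+w)/w$. The members of $B$, and those members of $A$ whose bit is on at some moment of this step, are *active* in this epoch.
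   - (iii) $B$ ascends to lane $R+w$. Then the active members of $A$ ascend to lane $R$.
   - (iv) The active pursuers merge.
   - (v) The active pursuers descend to lane $r_d$.

Each step is allotted its full duration, whether or not anyone performs it. These durations depend only on $k$ and the constants, so every pursuer can follow the schedule on its own timer. If $v_T>0$, the measured target velocity supplies the direction from which courses are counted. If $v_T=0$, no such direction is needed.

**Theorem 2 (Exact solvability).** *Let $n\ge2$, $0\le v_T<v$ and $0<d<2r_d$. The Problem has a solution if and only if (C1)–(C3) hold. In that case Algorithm 1 is admissible, does not depend on $n$, and has the following properties.*

*(a) From every initial state with distinct positions, no two pursuers ever meet. After a finite time $T$, all pursuers satisfy $r_i=r_d$ and $r_{ij}\ge s>d$ forever. Moreover, $T\le C(1+\max_ir_i(0)/r_d)^3$, with $C$ independent of $n$ and of the initial state.*

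*(b) If all $r_{ij}(0)\ge D$, with $D$ as in (8), then $r_{ij}(t)\ge d^*>d$ for all $t\ge0$. For these initial states, the proximity bit is the only information needed about other pursuers.*

*Proof.* Necessity is Theorem 1. Assume (C1)–(C3). Every path used has radius of curvature at least $\rho$, so the law respects the acceleration bound by Lemma 1.

Lemma 6 covers Step 1. While $G_k$ ascends in Step 2, the groups of smaller index have ranges at most $4s(k-1)$, and those of larger index have ranges at least $p_k+2s$. Together with (P), this excludes collisions. In case (b), it also shows that distances stay at least $d^*$ and that every group stays $s$-spaced.

We claim that at the start of epoch $k$, the set $A$ is an $s$-spaced group on lane $r_d$ and each $G_l$ with $l\ge k$ holds lane $p_l$. For $k=1$ this is true, as $A$ is empty. Assume it for some $k$.

**Case 1: $B$ is empty.** The members of $A$ stay at least $s$ from one another and from the parked groups. No bit of $A$ comes on, and everyone holds.

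**Case 2: $B$ is nonempty.** The members of $A\cup B$ have ranges at most $p_k+2\varepsilon$ throughout the epoch. So the parked groups are always more than $s$ away from them in range.

During the descent in (i), $B$ is radially at least $s$ from $A$, so (P) applies. The members of $B$ do not meet, they stay $d^*$ apart in case (b), and they arrive with gaps at least $h(r_d+s,s)=10q$. The last transfer keeps them $d^*$ apart by Lemma 3, and at least $w$ from $A$. By (7), $B$ is then $s_0$-spaced.

In (ii), the phase of $A$ relative to $B$ advances by exactly 1. Each member of $A$ therefore has, at some moment, a member of $B$ ahead of it by an arbitrarily small angle. Since $w<s$, its bit comes on. Thus all of $A$ becomes active.

In (iii), gaps are preserved and $h$ decreases in $r$, so both groups remain $s_0$-spaced. By Lemma 3, distances within each group are at least $d^*$. The two groups stay radially at least $w$ apart.

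The gaps of $A$ are at least $h(r_d,s)\ge10q$, so Lemma 5 applies in (iv). Distances stay at least $w$, and $A\cup B$ becomes an $s$-spaced group on lane $R$. By (P), step (v) brings it to lane $r_d$, $s$-spaced and with distances at least $d^*$ throughout.

This proves the claim for $k+1$, together with the safety assertions in (a) and (b).

The largest index $K$ of a nonempty group satisfies $4sK\le\max_ir_i(0)+2.4\rho+4s$. After epoch $K$ only Case 1 occurs, so all pursuers hold the orbit at distances of at least $s$. Epoch $k$ consists of $O(k)$ maneuvers of duration $O(k)$ each, and Steps 1 and 2 have fixed durations. Hence $T=O(K^3)$, with constants independent of $n$.

Finally, in case (b) the detours of Lemma 6 never occur and can be removed from the law. The remaining steps read only the proximity bit. ∎

**Remark 2.** Suppose (C1) holds, $r_s>0$, and any upper bound on $n$ is known. Then (C2) and (C3) hold for small $d$. Part (a) thus achieves the objective of [1], in finite time and with bounded acceleration, from every state with distinct positions. For any $d$, equality is allowed in (C1): the team needs no more acceleration than a lone pursuer needs to stay on the orbit.

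**Remark 3.** The law is designed to reach the limits in Theorem 1, and it is slow. The constant $C$ grows as (C2) or (C3) approaches equality, and merging takes place at range $R\ge80r_d$. The proofs assume exact measurements and timers. We make no claim about robustness or optimal convergence time.

## IV. Numerical Results

We evaluate the thresholds for $v=40$ m/s and $r_d=100$ m, the values used in [1], with clearance $d=10$ m. The figures come from the formulas and not from simulation. Since $1/V=(W+v_T\cos\gamma)/(v^2-v_T^2)$,

$$h(r_d,d)=\frac{\int_{-\alpha}^{\alpha}W\,d\gamma+v_Td/r_d}{4vE(v_T/v)},\qquad\alpha=\arcsin\frac d{2r_d},$$

where $E$ is the complete elliptic integral of the second kind, as a function of the modulus.

| $v_T$ (m/s) | Least $a_{\max}$ (m/s²) | $1/h(r_d,d)$ | Largest team $N$ |
|---|---|---|---|
| 0 | 16 | 62.8 | 62 |
| 10 | 25 | 49.5 | 49 |
| 20 | 36 | 39.1 | 39 |

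In each row, Algorithm 1 solves the Problem for every team of at most $N$ pursuers with any sensing range above 10 m. No admissible law solves it with a larger team, a smaller acceleration bound, or a sensing range of 10 m or less.

## V. Conclusions

We characterized when anonymous constant-speed pursuers with memory and a common starting time can enclose a slower constant-velocity target, with a prescribed clearance, from all well-separated states. The only obstructions are an orbit that cannot be flown, an orbit that is too crowded, and a sensing range no larger than the clearance. In their absence, one law also achieves finite-time, collision-free enclosing from every state with distinct positions. We leave open whether the same thresholds hold without synchronized timers, whether the convergence time can be made linear in the initial range, and what the thresholds are for a maneuvering target.
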